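\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{Trimmed Hill statistics and outlier detection:\\ a short proof for all max-domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A test for outliers in the extremes needs a null distribution that accounts for the type of the tail. To this end \citet{BB} represented the trimmed Hill statistic, and a ratio of two such statistics, through independent exponential variables. We give a short proof of these representations. It uses one expansion at one threshold, and it disposes of the trimming by looking at a randomly chosen exceedance. For a negative extreme value index the representation of the ratio is false as printed. We prove a corrected version with the same error terms. We also show that the printed version, after a change of sign in one exponent, holds if and only if the number of trimmed observations tends to infinity.
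\end{abstract}

\section{Introduction}

A gap between two large observations may be ordinary for one distribution and suspicious for another. Extreme value theory makes the comparison possible through the extreme value index (EVI) $\xi\in\mathbb{R}$, which is positive, zero or negative in the Fr\'echet, Gumbel and Weibull domains of attraction.

Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered i.i.d.\ sample from a distribution $F$ with a positive right endpoint. The estimator of \citet{Hill} averages the first $k$ of the weighted log-spacings
\[
V_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}} .
\]
Leaving out the first $k_0$ of them gives the trimmed Hill statistic and the associated test statistic,
\begin{equation}\label{e:HT}
H_{k_0,k}=\frac{1}{k-k_0}\sum_{j=k_0+1}^kV_j,\qquad
T_{k_0,k}=\frac{(k-k_0-1)H_{k_0+1,k}}{(k-k_0)H_{k_0,k}}
=1-\frac{V_{k_0+1}}{\sum_{j=k_0+1}^kV_j}.
\end{equation}
These were studied for $\xi>0$ in \citet{BKS}. Theorems 2.1 and 2.2 of \citet{BB}, referred to below as BB, describe their distribution for all $\xi\in\mathbb{R}$ and are the basis of a tail-adjusted boxplot.

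The proof in BB computes the effect of trimming separately for each of the three forms of the second order limit. This takes three propositions, three lemmas on gamma variables with separate arguments for bounded and unbounded $k_0$, and two further lemmas from \citet{BKS}. The spacing $V_{k_0+1}$ is then expanded at a second threshold, and the two thresholds are compared by Potter's bounds and a uniform inequality for the scale function.

In this paper two observations replace all of these steps.
\begin{itemize}
\item The effect of trimming need not be computed. An exceedance chosen at random among the top $k$ is exactly Pareto on the standardized scale, and it is trimmed with probability $k_0/k\to0$. Dominated convergence does the rest.
\item The second threshold is not needed. Subtracting the expansion at the first threshold at the two ends of the spacing already gives the error term of BB.
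\end{itemize}
The only second order theory we use is the standard result by which BB define their normalizing function. It is stated in section \ref{sec:rep}.

Several ingredients are classical. The exponential variables come from \citet{Renyi}. For $k_0=0$, a second order expansion followed by the law of large numbers is the usual treatment of the moment estimator of \citet{DEH}; see section 3.5 of \citet{dHF}. Termwise expansions of spacings underlie the exponential regression models of \citet{BDGS}, \citet{MB} and \citet{BDG}. The split into a main term and a remainder is also the starting point of BB. A later journal version of BB is \citet{BKB}. We have not been able to consult its text, so our comparisons and corrections concern the 2019 version.

Section \ref{sec:main} states the results and explains why a correction is needed when $\xi<0$. Section \ref{sec:case} illustrates this with uniform data. The Appendix contains the proofs.

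\section{The test statistic under extreme value conditions}\label{sec:main}

\subsection{On the representation of $H_{k_0,k}$ and $T_{k_0,k}$}\label{sec:rep}

Throughout, $k\to\infty$, $k/n\to0$ and $k_0=o(k)$ as $n\to\infty$. We write
\[
m=k_0+1,\qquad \gamma=\min(\xi,0),\qquad U(t)=F^{\leftarrow}(1-1/t),\qquad \Psi(x)=\frac{x^\gamma-1}{\gamma},
\]
with $\Psi(x)=\log x$ if $\gamma=0$. The assumptions are those of BB. First, for some $\rho\le0$, a positive function $q$ and a function $Q\to0$ of eventually constant sign,
\begin{equation}\label{e:second}
\lim_{t\to\infty}\frac{1}{Q(t)}\Big(\frac{\log U(tx)-\log U(t)}{q(t)}-\Psi(x)\Big)
=\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}\,du\,ds,\qquad x>0 .
\end{equation}
Second,
\begin{equation}\label{e:lambda}
\sqrt{k}\,Q(n/k)\to\lambda\in\mathbb{R}.
\end{equation}

The normalizing function $q_0$ of BB comes from the following deterministic result of \citet{Drees} and \citet{CJ}; see Theorems 2.3.3 and 2.3.6 and Corollary 2.3.5 in \citet{dHF}, applied to $\log U$. Under \eqref{e:second}, $|Q|$ is regularly varying with index $\rho$. Moreover there are measurable functions $q_0\sim q$ and $Q_0$, with $Q_0\sim Q/\rho$ if $\rho<0$ and $Q_0\sim Q$ if $\rho=0$, that have the following property. Define $r_t$ by
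\begin{equation}\label{e:r}
\frac{\log U(tx)-\log U(t)}{q_0(t)}=\Psi(x)+Q_0(t)\,r_t(x).
\end{equation}
Then for all $\epsilon,\delta>0$ there is a $t_0$ such that
\begin{equation}\label{e:drees}
|r_t(x)-\Phi(x)|\le\epsilon\,x^{\gamma+\rho+\delta},\qquad t\ge t_0,\ x\ge1 .
\end{equation}
Here $\Phi$, and a constant $c$ needed below, are given by
\[
\begin{array}{c|ccc}
 & \rho<0 & \gamma<0=\rho & \gamma=\rho=0\\ \hline
\rule{0pt}{4.5ex}\Phi(x) & \dfrac{x^{\gamma+\rho}-1}{\gamma+\rho} & \dfrac{x^\gamma\log x}{\gamma} & \dfrac{(\log x)^2}{2}\\
\rule{0pt}{4.5ex}c & \dfrac{1}{\rho(1-\gamma-\rho)} & \dfrac{1}{\gamma(1-\gamma)^2} & 1
\end{array}
\]

We realize the sample as $X_i=U(Y_i)$, with $Y_i$ i.i.d.\ standard Pareto: $\PP(Y_i>y)=1/y$ for $y\ge1$. Put $Y_{0,n}=1$. By R\'enyi's representation the variables
\[
Z_j=j\log(Y_{n-j+1,n}/Y_{n-j,n}),\qquad 1\le j\le n,
\]
are independent and standard exponential. The identities below hold for this realization, on events of probability tending to one, and so also in the distributional sense of BB. Let
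\[
S=\begin{cases}
\displaystyle\sum_{j=m}^kZ_j, & \xi\ge0,\\[3ex]
\displaystyle\frac{k_0}{\xi}\Big(\exp\Big(\xi\sum_{j=m}^k\frac{Z_j}{j}\Big)-1\Big)
+\frac1\xi\sum_{i=k_0}^{k-1}\Big(\exp\Big(\xi\sum_{j=i+1}^k\frac{Z_j}{j}\Big)-1\Big), & \xi<0 .
\end{cases}
\]

\begin{theorem}\label{t:H}
Under \eqref{e:second} and \eqref{e:lambda}, for every $\xi\in\mathbb{R}$,
\[
\frac{k-k_0}{k}\,\frac{H_{k_0,k}}{q_0(Y_{n-k,n})}=\frac Sk+\frac{\lambda c}{\sqrt k}+\oP(k^{-1/2}).
\]
\end{theorem}

\begin{theorem}\label{t:T}
Assume \eqref{e:second} and \eqref{e:lambda}, let $\delta>0$, and put $\varepsilon_n=k^{\rho+\delta-1/2}m^{1-\rho-\delta}$. Let $\Theta_n$ stand for a factor of the form $1+\OP(k^{-1/2})+\OP(\varepsilon_n)$.
\begin{enumerate}
\item[(a)] When $\xi\ge0$,
\[
1-T_{k_0,k}=\frac{Z_m}{S}\,\Theta_n .
\]
\item[(b)] When $\xi<0$,
\[
1-T_{k_0,k}=\exp\Big(\xi\sum_{j=m+1}^k\frac{Z_j}{j}\Big)\,\frac{m(e^{\xi Z_m/m}-1)}{\xi S}\,\Theta_n .
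\]
\item[(c)] When $\xi<0$ and $k_0\to\infty$, there are independent standard exponential variables $Z'_m,\dots,Z'_k$, on an extension of the probability space, such that
\[
1-T_{k_0,k}=\Big(\frac km\Big)^{\xi}\,\frac{m(e^{\xi Z'_m/m}-1)}{\xi S'}\,\Theta_n ,
\]
where $S'$ is $S$ computed from the $Z'_j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t:H} is equivalent to Theorem 2.1 of BB. Their bias constants differ from $c$ by terms that vanish as $k_0/k\to0$, and the remainder absorbs this difference.

Part (a) of Theorem \ref{t:T} is the case $\xi\ge0$ of their Theorem 2.2. Their error term has $k_0$ where $\varepsilon_n$ has $m$. It is derived from the ratio $k/k_0$ and so presupposes $k_0\ge1$, in which case the two terms have the same order. With $m$ we also cover $k_0=0$, where the relative error is $\OP(k^{-1/2})$ if $\rho<0$ and $\OP(k^{\delta-1/2})$ if $\rho=0$.
\end{remark}

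\subsection{On the scaling factor for $\xi<0$}

Let $\Gamma_j$ denote the partial sums of a sequence of independent standard exponential variables, and let $Z$ be standard exponential.

\begin{corollary}\label{c:lim}
Assume \eqref{e:second} and \eqref{e:lambda}.
\begin{enumerate}
\item If $\varepsilon_n\to0$ for some $\delta>0$, and $\xi\ge0$ or $k_0\to\infty$, then
\[
k\,(m/k)^{\gamma}\,(1-T_{k_0,k})\tod(1-\gamma)Z .
\]
\item If $\xi<0$ and $k_0$ is fixed, then
\begin{equation}\label{e:fixed}
k^{1-\xi}(1-T_{k_0,k})\tod m\,\frac{1-\xi}{|\xi|}\,\big(\Gamma_{m+1}^{|\xi|}-\Gamma_m^{|\xi|}\big).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}\label{r:false}
For $\xi<0$, Theorem 2.2 of BB asserts the formula in (c) for all $k_0=o(k)$, with $(m/k)^\xi$ in place of $(k/m)^\xi$. This cannot be proved, for two reasons.

The first is the sign of the exponent. For fixed $k_0$ the printed formula makes the left side of \eqref{e:fixed} tend to infinity in probability. This is evidently a misprint, since Corollary 2.3 of BB has the right sign.

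The second remains once the sign is corrected. For fixed $k_0$ the formula then gives the left side of \eqref{e:fixed} the limit $(1-\xi)m^{1-\xi}(1-e^{\xi Z/m})/|\xi|$, whichever exponential variables are used. This limit is bounded, while the one in \eqref{e:fixed} is not. The discrepancy arises because $Y_{n-m,n}/Y_{n-k,n}$ is replaced by $k/m$ in the proof in BB, although the quotient of the two stays random when $m$ is fixed.

If $k_0$ does not tend to infinity, it is constant along a subsequence. Hence the condition $k_0\to\infty$ in (c) is necessary as well as sufficient. Part (b) is a form that holds for all $k_0=o(k)$.
\end{remark}

\section{Case Study}\label{sec:case}

For the uniform distribution on $(0,1)$ we have $U(t)=1-1/t$. A Taylor expansion gives \eqref{e:second} with $\xi=\rho=-1$, $q(t)=1/(t-1)$ and $Q(t)=-1/t$, so \eqref{e:lambda} holds when $k=o(n^{2/3})$. For fixed $k_0$, \eqref{e:fixed} becomes
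\[
\frac{k^2}{2m}(1-T_{k_0,k})\tod Z .
\]
This agrees with the fact that a uniform spacing is asymptotically exponential. The deterministic factor would instead give the limit $m(1-e^{-Z/m})$, which never exceeds $m$.

The difference affects calibration. At $\xi=-1$ the algorithm of BB takes the logarithm of $1-k^2(1-T_{k_0,k})/(2m^2)$, and this number is negative with limiting probability $e^{-m}$. That may contribute to the type 1 errors of $0.44$ to $0.54$, at nominal level $0.05$, which their Table 3 reports for uniform data with $\xi$ known. We have not examined the simulations themselves.

\section{Conclusion}

Both representations come from a single identity for the spacings, \eqref{e:key} below. Its average gives the trimmed Hill statistic, and its $m$-th term gives the numerator of $1-T_{k_0,k}$. The argument is the same in all three domains of attraction. In the Weibull domain it shows that a test for a fixed number of outliers has the null limit \eqref{e:fixed}.

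\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

\subsection*{A.1. Proofs of the Theorems}

Put $\tau=Y_{n-k,n}$ and
\[
x_j=\frac{Y_{n-j+1,n}}{\tau}=\exp\Big(\sum_{l=j}^k\frac{Z_l}{l}\Big),\qquad 1\le j\le k+1 .
\]
Then $x_{k+1}=1$, and by R\'enyi's representation $x_1\ge\dots\ge x_k$ are distributed as an ordered standard Pareto sample of size $k$. A sum $\sum_{l=a+1}^bZ_l/l$ has variance at most $1/a$ and mean within $1/a$ of $\log(b/a)$. Hence
\begin{equation}\label{e:size}
\tau=\frac nk\,e^{\OP(k^{-1/2})},\qquad x_{m+1}=\frac km\,e^{\OP(m^{-1/2})} .
\end{equation}
By \eqref{e:lambda} and the regular variation of $|Q|$, it follows that
\begin{equation}\label{e:Q}
\sqrt k\,Q_0(\tau)\toP\lambda/\rho\quad(\rho<0),\qquad \sqrt k\,Q_0(\tau)\toP\lambda\quad(\rho=0).
\end{equation}

Since $X_{n-j+1,n}=U(\tau x_j)$, the definition \eqref{e:r} gives the exact identity
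\begin{equation}\label{e:key}
\frac{V_j}{q_0(\tau)}=W_j+Q_0(\tau)\,j\{r_\tau(x_j)-r_\tau(x_{j+1})\},\qquad 1\le j\le k,
\end{equation}
where
\[
W_j=j\{\Psi(x_j)-\Psi(x_{j+1})\}=x_{j+1}^\gamma\;j\,\Psi(e^{Z_j/j}).
\]
For every $\delta>0$ there are constants $C$ and $t_0$ such that
\begin{equation}\label{e:inc}
|r_t(xy)-r_t(x)|\le C\,x^{\gamma+\rho+\delta}\,y^\delta,\qquad t\ge t_0,\ x\ge 1,\ y\ge1 .
\end{equation}
Indeed, $\Phi$ obeys such a bound because $\Phi'(u)=O(u^{\gamma+\rho+\delta-1})$ on $[1,\infty)$ and $\gamma+\rho\le0$, and $r_t-\Phi$ obeys it by \eqref{e:drees}.

\medskip\noindent
{\bf Proof of Theorem \ref{t:H}.}
For a function $g$ with $g(1)=0$, summation by parts gives
\[
A(g):=\frac1k\sum_{j=m}^kj\{g(x_j)-g(x_{j+1})\}=\frac1k\sum_{i=1}^kg(x_{i\vee m}),
\]
where $i\vee m=\max(i,m)$. In particular $S=\sum_{j=m}^kW_j=kA(\Psi)$: use $W_j=Z_j$ when $\xi\ge0$, and the last sum when $\xi<0$. Summing \eqref{e:key} over $m\le j\le k$ therefore yields
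\[
\frac{k-k_0}{k}\,\frac{H_{k_0,k}}{q_0(\tau)}=\frac Sk+Q_0(\tau)A(r_\tau).
\]
By \eqref{e:drees}, $r_t\to\Phi$ uniformly on bounded sets. By \eqref{e:inc} with $x=1$ and $\delta=1/2$, $|r_t(y)|\le C\sqrt y$. So Lemma \ref{l:avg} below gives $A(r_\tau)\toP\EE\Phi(Y_1)$. As $\log Y_1$ is standard exponential, this mean is $1/(1-\gamma-\rho)$, $1/\{\gamma(1-\gamma)^2\}$ or $1$ for the three forms of $\Phi$. Together with \eqref{e:Q} this gives $\sqrt k\,Q_0(\tau)A(r_\tau)\toP\lambda c$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{t:T}, (a) and (b).}
Both parts say that $1-T_{k_0,k}=\Theta_nW_m/S$. Lemma \ref{l:avg} with $g_t=\Psi$ gives
\begin{equation}\label{e:S}
S/k\toP\EE\Psi(Y_1)=1/(1-\gamma).
\end{equation}
By Theorem \ref{t:H}, the denominator in \eqref{e:HT} is therefore
\[
\sum_{j=m}^kV_j=q_0(\tau)\,S\,\big(1+\OP(k^{-1/2})\big).
\]
For the numerator, write $W_m=x_{m+1}^\gamma D$ with
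\[
D=m\Psi(e^{Z_m/m})=\int_0^{Z_m}e^{\gamma s/m}\,ds\ \ge\ Z_me^{\gamma Z_m}.
\]
Take $j=m$ in \eqref{e:key}, and apply \eqref{e:inc} with $x=x_{m+1}$ and $y=e^{Z_m/m}$. On the event $\{\tau\ge t_0\}$,
\[
\Big|\frac{V_m}{q_0(\tau)W_m}-1\Big|\le C\,|Q_0(\tau)|\;m\,x_{m+1}^{\rho+\delta}\;\frac{e^{(\delta-\gamma)Z_m}}{Z_m}.
\]
The law of the last fraction does not depend on $n$. By \eqref{e:size} and \eqref{e:Q}, the right side is $\OP(k^{-1/2}m(k/m)^{\rho+\delta})=\OP(\varepsilon_n)$. Dividing the numerator by the denominator finishes the proof. \hfill$\Box$

\begin{lemma}\label{l:avg}
Let $g_t(x)$ be jointly measurable, with $g_t(1)=0$ and $|g_t(x)|\le C\sqrt x$ for $t\ge t_0$ and $x\ge1$. Suppose $g_t\to g$ uniformly on bounded subsets of $[1,\infty)$ as $t\to\infty$. Then $A(g_\tau)\toP\EE g(Y_1)$.
\end{lemma}

\begin{proof}
Let $I$ be uniform on $\{1,\dots,k\}$ and independent of the sample, so that $x_I$ is standard Pareto. Put
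\[
\Delta=\mathbf 1_{\{\tau\ge t_0\}}\,|g_\tau(x_{I\vee m})-g(x_I)| .
\]
Since $\PP(I<m)=k_0/k\to0$ and $\tau\toP\infty$, we have $\Delta\toP0$. Also $\Delta\le2C\sqrt{x_I}$, an integrable variable whose law does not depend on $n$. Hence
\[
\EE\Big[\mathbf 1_{\{\tau\ge t_0\}}\Big|A(g_\tau)-\frac1k\sum_{i=1}^kg(x_i)\Big|\Big]\le\EE\Delta\to0 .
\]
Finally, $k^{-1}\sum_{i=1}^kg(x_i)\toP\EE g(Y_1)$ by the law of large numbers.
\end{proof}

\subsection*{A.2. Proofs concerning the scaling factor}

\noindent
{\bf Proof of Theorem \ref{t:T}, (c).}
Write $W_m=(k/m)^\xi GD$, where $G=(mx_{m+1}/k)^\xi$. The variable $G$ is a function of $\mathbf Z=(Z_{m+1},\dots,Z_k)$, which is independent of $D$. Since $m\to\infty$, \eqref{e:size} gives $G\toP1$.

The density of $D$ is $p_m(u)=(1+\xi u/m)^{-m/\xi-1}$ on $(0,m/|\xi|)$. For each $u>0$ we have $a^{-1}p_m(u/a)\to e^{-u}$ as $m\to\infty$ and $a\to1$. By Scheff\'e's lemma, the total variation distance $d_m(a)$ between the laws of $aD$ and $D$ then tends to $0$. The distance between the laws of $(GD,\mathbf Z)$ and $(D,\mathbf Z)$ is thus $\EE\,d_m(G)\to0$. Maximal coupling provides a copy $(D',\mathbf Z')$ of $(D,\mathbf Z)$ that equals $(GD,\mathbf Z)$ with probability tending to one. Define $Z_m'$ by $D'=m\Psi(e^{Z_m'/m})$. Then $Z'_m,\dots,Z'_k$ are independent and standard exponential.

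On the event of equality, $W_m=(k/m)^\xi D'$, and the sums $S=\sum_{j=m}^kW_j$ and $S'$ differ only in the term $j=m$. As $0\le W_m\le Z_m$, this gives $|S-S'|\le Z_m+Z_m'$. Hence $S'/S=1+\OP(1/k)$ by \eqref{e:S}, and (c) follows from (b). \hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{c:lim}.}
Part 1 follows from (a), (c) and \eqref{e:S}, because $m(e^{\xi Z/m}-1)/\xi\to Z$ as $m\to\infty$.

For part 2 take $\delta<1/2$, so that $\varepsilon_n\to0$. By (b) and \eqref{e:S},
\[
k(1-T_{k_0,k})=(1-\xi)\,\frac{m(x_m^\xi-x_{m+1}^\xi)}{\xi}\,(1+\oP(1)).
\]
The $1/x_j$, $j\le k$, are uniform order statistics, so $(x_m,x_{m+1})$ has the law of $(\Gamma_{k+1}/\Gamma_m,\Gamma_{k+1}/\Gamma_{m+1})$. Since $\Gamma_{k+1}/k\toP1$, we obtain \eqref{e:fixed}. \hfill$\Box$

\end{document}
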